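# Time-Uniform Fast Rates for the Interacting Particle Optimal Transport Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the error of the optimal transport filter uniformly in time, for the interacting particle system in which one ensemble both trains the map and is moved by it. For a class of potentials with entropy exponent $\gamma<2$, the error is $N^{-1/(2+\gamma)}$ plus approximation bias, up to logarithms, and this exponent is optimal. The signal must satisfy a drift condition and have a regular, locally positive transition density. A Poincaré inequality is needed only for the forecasts of the exact filter. Al-Jarrah, Hosseini, Jin, Martino and Taghvaei obtained this rate for an idealized algorithm, assuming filter stability and three Poincaré inequalities for measures generated by the algorithm. Their bound is uniform in time only under a global minorization or a small-gain condition, neither of which is needed here.

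**Keywords.** Nonlinear filtering, conditional optimal transport, interacting particles, oracle inequalities.

**MSC codes.** 60G35, 49Q22, 62G05, 65C35.

## 1. Introduction

This article concerns the long-time accuracy of filters that learn the Bayesian update from simulations. Consider the hidden Markov model
$$U_0\sim\pi^0,\qquad U_t\sim a(\cdot\mid U_{t-1}),\qquad Y_t\sim h(\cdot\mid U_t),$$
with states in $\mathbb R^n$ and observations in a Borel set $\mathcal Y\subseteq\mathbb R^d$. Both kernels have densities with respect to $\sigma$-finite measures. Put $\mathcal A\pi=\int a(\cdot\mid u)\,d\pi(u)$ and $\mathcal B_y\mu\propto h(y\mid\cdot)\mu$, with $\mathcal B_y\mu=\mu$ when normalization is impossible. The exact forecasts and posteriors are
$$\mu_t=\mathcal A\pi^{t-1},\qquad \pi^t=\mathcal B_{Y_t}\mu_t .$$
The optimal transport filter (OTF) [2, 3] replaces $\mathcal B_y$ by a conditional Brenier map fitted to $N$ simulated pairs.

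Al-Jarrah, Hosseini, Jin, Martino and Taghvaei [1, Thm. 3.7] proved that an idealized OTF satisfies
$$\mathbb E\,D(\widehat\pi^t,\pi^t)\le C\max(1,\varrho^t)\,e_t .\tag{1.1}$$
Here $D$ is a divergence and $e_t$ bounds the root mean square error of the fitted maps. The result has three restrictions.

- The exact filter is assumed uniformly geometrically stable. Unless $a$ is globally minorized, uniformity in time also needs Lipschitz dependence of the maps on $y$ and the small-gain condition $\varrho\le1$. The latter is conjectured in [1, Rem. 3.8] to be an artifact.
- The fast rate for $e_t$ needs Poincaré inequalities for the algorithm's own forecasts, posteriors and observation laws.
- Fresh particles are simulated from time zero at every step. The interacting system is left open [1, §3.4].

### 1.1. Summary of contributions

(i) **Conditional Brenier maps.** Theorem 2.2 gives the fast rate of [1, Thm. 2.10] with no Poincaré inequality for the target conditionals or the observation law, and no regularity of the true map. It allows shuffled data that are not identically distributed. The reference measure need only be close in Hellinger distance to one satisfying a Poincaré inequality.

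(ii) **The filter.** Theorem 3.3 is our main result. For the interacting system as well as the idealized one, it gives
$$\sup_t\mathbb E\,D(\widehat\pi^t,\pi^t)\lesssim N^{-1/(2+\gamma)}+\text{approximation bias},$$
up to logarithms, under the true law of the observations. It uses a Poincaré inequality only for the exact forecasts $\mu_t$. It also removes $\varrho^t$ from (1.1), which confirms the conjecture of [1] for the signals considered here. The algorithm is never restarted.

(iii) **Examples and optimality.** Corollary 3.4 verifies the hypotheses for Gaussian signal noise, including a nonlinear family with zero bias. Proposition 3.5 gives a matching lower bound.

### 1.2. Literature survey

The statistical analysis of the semidual estimator goes back to Hütter and Rigollet [14]. Divol, Niles-Weed and Pooladian [11] treat general, possibly nonconvex, classes in the unconditional problem. They assume a smooth true potential and a Poincaré inequality for the source. Ding, Li and Xue [10] use weaker Poincaré-type inequalities for the source. Conditional maps fitted by maximum mean discrepancy are analyzed in [19].

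For interacting ensembles, the closest work is by Jorgensen, Baptista, Hoffmann and Marzouk [15]. They prove propagation of chaos for transport filters whose maps depend regularly on the ensemble. Their horizon is finite, and their limit is the mean-field algorithm, which may differ from the exact filter. The time-uniform bound for the learned filter in [17] assumes exponential filter stability. On noncompact spaces, van Handel [24] proves time-average consistency of approximate filters without a rate. See [8, 25] for quantitative results on Feynman–Kac models.

We borrow several techniques. Lemma A.1 uses offset empirical processes [18], and Lemma B.1 is in the spirit of optimistic rates [21]. Telescoping local errors is classical [9]. The auxiliary forgetting estimate, Lemma B.4, combines the duplicated chains and local Doeblin sets of [12, 16] with replica swapping as in [20]. We claim no novelty for Lemmas B.3 and B.4, and prove them in the form we need.

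### 1.3. Notation

Gradients and convex conjugates act on the state variable. State distributions have finite second moments. We write $\mu(g)=\int g\,d\mu$, and $C$ denotes a constant that may change between lines. A measure satisfies $\mathrm{PI}(C_{\rm PI})$ if $\operatorname{Var}_\mu f\le C_{\rm PI}\,\mu(|\nabla f|^2)$ for all locally Lipschitz $f\in L^2_\mu$.

From now on $D$ is the bounded-Lipschitz distance,
$$D(\mu,\mu')=\sup_{\chi\in\mathrm{BL}}|\mu(\chi)-\mu'(\chi)|,$$
where $\mathrm{BL}$ is the set of $1$-Lipschitz functions with values in $[0,1]$.

The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $H^2/2\le\mathrm{TV}\le H$. Since $p\le2q+2(\sqrt p-\sqrt q)^2$,
$$P(g)\le2Q(g)+2H^2(P,Q)\qquad\text{for }0\le g\le1.\tag{1.2}$$
If $P,Q$ are laws of a pair $(Y,U)$ with conditionals $P_y,Q_y$, then
$$\mathbb E_PH^2(P_Y,Q_Y)\le4H^2(P,Q),\qquad \mathbb E_P\mathrm{TV}(P_Y,Q_Y)\le2\,\mathrm{TV}(P,Q).\tag{1.3}$$
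To see this, apply the triangle inequality to $P$, $Q$ and the law with the $Y$-marginal of $P$ and the conditionals of $Q$.

### 1.4. Outline of the article

Section 2 treats a single conditioning step and Section 3 treats the filter. Section 4 discusses limitations. The proofs are in Appendices A and B.

## 2. Error analysis for conditional OT

### 2.1. Problem setup

Let $\mu$ be a probability measure on $\mathbb R^n$ with a Lebesgue density. Let $\nu$ be a probability measure on $\mathcal Y\times\mathbb R^n$, and put $\eta=\nu_{\mathcal Y}\otimes\mu$. There is a measurable map $T^\dagger=\nabla\phi^\dagger$, with $\phi^\dagger$ convex in $u$, such that $T^\dagger(y,\cdot)\#\mu=\nu(\cdot\mid y)$ for $\nu_{\mathcal Y}$-almost every $y$ [7].

The data are independent pairs $(y_i,u_i)_{i\le N}$ whose laws average to $\nu$. The reference points $v_i$ are produced in one of two ways.

- *Independent:* the $v_i$ are i.i.d. from $\mu$ and independent of the data.
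- *Shuffled:* $\mu$ is the state marginal of $\nu$, and $v_i=u_{\sigma(i)}$ for an independent uniform permutation $\sigma$.

The estimator $\widehat\phi$ is a measurable minimizer over a class $\mathcal F$, up to a tolerance $1/N$, of
$$\widehat{\mathcal S}(\phi)=\frac1N\sum_{i=1}^N\big[\phi(y_i,v_i)+\phi^*(y_i,u_i)\big].\tag{2.1}$$
The bias is the smallest excess semidual risk in the class:
$$b=\inf_{\phi\in\mathcal F}\eta(G_\phi),\qquad G_\phi(y,z)=\phi(y,z)+\phi^*(y,T^\dagger(y,z))-\langle z,T^\dagger(y,z)\rangle .$$
For $\alpha$-strongly convex potentials, as in [1], one has $b\le(2\alpha)^{-1}\inf_{\mathcal F}\|\nabla\phi-T^\dagger\|^2_{L^2_\eta}$.

### 2.2. Statement of the result and overview of the proof

**Assumption 2.1.** There are a weight $W\ge1$ and constants $R,\beta,c_W\ge1$, $\gamma\in[0,2)$ and $C_{\mathcal F}\in[1,N]$ such that, with $\|f\|_W=\sup|f|/W$:

1. $W(y,u')\le c_WW(y,u)$ whenever $|u-u'|\le1$, and $\mathcal F$ has $\|\cdot\|_W$-diameter at most $R$.
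2. $\nabla\phi(y,\cdot)$ is $\beta$-Lipschitz on $\mathbb R^n$ for every $\phi\in\mathcal F$ and $y$.
3. For $1/N\le\delta\le1$, the class $\mathcal F$ contains a $\delta$-net for $\|\cdot\|_W$ of size at most $\exp(C_{\mathcal F}\delta^{-\gamma})$.

Set
$$r_N=(C_{\mathcal F}/N)^{1/(2+\gamma)},$$
so that $1/N\le r_N^2\le1$. The constant $C_{\mathcal F}$ may depend on $N$, which absorbs the logarithm in the entropy condition of [1].

**Theorem 2.2.** *Suppose Assumption 2.1 holds. Let $\bar\mu$ be any probability measure satisfying $\mathrm{PI}(C_{\rm PI})$. For $\Lambda\ge1$ put*
$$\tau=\big(\nu+\nu_{\mathcal Y}\otimes(\mu+\bar\mu)\big)\big(W^2\mathbf 1_{W>\Lambda}\big).$$
*For either choice of reference points,*
$$\mathbb E\|\nabla\widehat\phi-T^\dagger\|^2_{L^2_\eta}\le196\,\beta b+C\Big[\Lambda^2r_N\big(r_N+H(\mu,\bar\mu)\big)+\tau\Big],$$
*where $C$ depends only on $R,\beta,c_W,\gamma$ and $C_{\rm PI}$.*

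For $\bar\mu=\mu$ and $W=\Lambda=1$, the bound is $196\beta b+Cr_N^2$. This is the conclusion of [1, Thm. 2.10] for bounded potentials. It holds here without two of the three Poincaré inequalities, the mixed derivative bounds, strong convexity, convexity of $\mathcal F$, or the restriction $\gamma<1$. For polynomial weights and subexponential measures, take $\Lambda$ to be a power of $\log N$. This costs a logarithmic factor relative to the bound stated in [1].

The proof writes $u_i=T^\dagger(y_i,z_i)$ for latent points $z_i$. The conjugate then appears only in the nonnegative gap $G_\phi$. What remains is a difference of two empirical measures with the same $y$-coordinates, so functions of $y$ alone cancel.

## 3. Error analysis for OTF

### 3.1. Problem setup

Both algorithms maintain a forecast $\widehat\mu_t$, starting from $\widehat\mu_1=\mu_1$. Write $\widehat\nu_t(dy,du)=h(dy\mid u)\,\widehat\mu_t(du)$. At time $t$ they fit $\widehat T_t=\nabla\widehat\phi_t$ by (2.1) and define $\widehat\pi^t=\widehat T_t(Y_t,\cdot)\#\widehat\mu_t$.

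*Idealized OTF.* The data are i.i.d. from $\widehat\nu_t$, the reference points are independent, and $\widehat\mu_{t+1}=\mathcal A\widehat\pi^t$. This is the algorithm analyzed in [1].

*Particle OTF.* Draw independently $u_i^t\sim a(\cdot\mid x_i^{t-1})$, or $u_i^1\sim\mu_1$ at the first step, and then $y_i^t\sim h(\cdot\mid u_i^t)$. Fit $\widehat T_t$ with shuffled reference points, and set
$$x_i^t=\widehat T_t(Y_t,u_i^t),\qquad \widehat\mu_{t+1}=\frac1N\sum_{i=1}^Na(\cdot\mid x_i^t).$$
This is the sampling scheme used in the experiments of [1].

For the idealized OTF let $\mathcal E_t=\mathbb E\,D(\widehat\pi^t,\pi^t)$. For the particle OTF we also include the error of ensemble averages:
$$\mathcal E_t=\mathbb E\,D(\widehat\pi^t,\pi^t)+\sup_{\chi\in\mathrm{BL}}\mathbb E\Big|\frac1N\sum_i\chi(x_i^t)-\pi^t(\chi)\Big|.$$
Expectations are over the true observations and all simulations.

### 3.2. Statement of main results and overview of proofs

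Let $m$ be the measure with respect to which $a(\cdot\mid u)$ is a density, and assume that $m$ has a Lebesgue density. Write $aV(u)=\int V(u')\,a(u'\mid u)\,dm(u')$.

**Assumption 3.1 (Signal).** There are a function $V\ge1$ and constants $\rho\in(0,1)$, $B\ge1$ such that:

1. $aV\le\rho V+B$ and $\mu_1(V)\le B$.
2. $a\le B$, and $\inf\{a(u'\mid u):aV(u)\le r,\ V(u')\le r\}>0$ for every $r$.
3. $H(a(\cdot\mid u),a(\cdot\mid v))\le B|u-v|$ for all $u,v\in\mathbb R^n$.

**Assumption 3.2 (Growth of the maps).** There is a function $\Gamma\ge0$ with $\int\Gamma(y)\,h(dy\mid u)\le BV(u)$ such that
$$aV(\nabla\phi(y,u))\le\rho V(u)+\Gamma(y)\qquad\text{for all }\phi\in\mathcal F.$$

Global minorization gives conditions 1 and 2 with $V=1$. Assumption 3.2 only keeps the ensemble from escaping to infinity, and it is automatic when $aV$ is bounded.

Fix $\Lambda\ge1$. For the particle OTF, let $L(u')\in(0,\infty]$ bound both the supremum and the Lipschitz constant of $\sqrt{a(u'\mid\cdot)}$, and fix a Borel set $K$ with $\int_KL^2\,dm\le\Lambda^2$. For the idealized OTF let $K=\mathbb R^n$.

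Let $b_t$ and $T_t^\dagger$ be the bias and the Brenier map for $(\widehat\mu_t,\widehat\nu_t)$. Define
$$\tau_t=\big(\widehat\nu_t+\widehat\nu_{t,\mathcal Y}\otimes(\widehat\mu_t+\mu_t)\big)\big(W^2\mathbf 1_{W>\Lambda}\big)+\mathcal A\widehat\mu_t(K^c),$$
$$\mathsf e_p^2=\Lambda^4r_N^2+\sup_t\|b_t+\tau_t\|_{L^p(\mathbb P)},\qquad p=1,2.$$
The tail term $\tau_t$ is negligible in the examples below. Finally, let $\Delta_t^2$ be the conditional expectation, given the past, of the squared $L^2(\widehat\nu_{t,\mathcal Y}\otimes\widehat\mu_t)$ norm of $\widehat T_t-T_t^\dagger$.

**Theorem 3.3.** *Suppose Assumptions 2.1, 3.1 and 3.2 hold.*

1. *If every exact forecast $\mu_t$ satisfies $\mathrm{PI}(C_{\rm PI})$ almost surely, then both algorithms satisfy*
$$\sup_t\mathcal E_t\le C\,\mathsf e_1\log^4(2+1/\mathsf e_1).$$
2. *If every $\widehat\mu_t$ satisfies $\mathrm{PI}(C_{\rm PI})$ almost surely, then both algorithms satisfy*
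$$\sup_t\mathcal E_t\le C\,\mathsf e_2.$$
3. *With no Poincaré inequality, the idealized OTF satisfies*
$$\sup_t\mathcal E_t\le C\sup_t\|\Delta_t\|_{L^4(\mathbb P)}.$$

*The constant $C$ depends only on $R,\beta,c_W,\gamma,C_{\rm PI},\rho,B$ and the infima in Assumption 3.1(2).*

Part 3 is (1.1) without the factor $\varrho^t$, and it accepts either the slow or the fast rate of [1].

The main difficulty is that the maps are trained on observations simulated from $\widehat\mu_t$ but evaluated at the true ones. By (1.2), this change of measure costs only the square of $H_t=H(\widehat\mu_t,\mu_t)$. A crude time-uniform bound on $\mathbb EH_t^2$ is therefore enough. We obtain it from the times at which the signal and the ensemble both lie in a sublevel set of $V$. For part 1, Theorem 2.2 with $\bar\mu=\mu_t$ gives a local error of order $\sqrt{r_N(r_N+H_t)}$. This is sublinear in $H_t$, so the estimate closes however large the constants are.

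### 3.3. Example applications

**Corollary 3.4.** *Let $a(\cdot\mid u)=\mathcal N(\Psi(u),\sigma_0^2I)$, where $\sigma_0>0$, $\Psi$ is Lipschitz, and $|\Psi(u)|\le\rho|u|+B$ with $\rho<1$. Let $\mu_1$ be sub-Gaussian and $N\ge3$. The following statements hold for both algorithms.*

1. *Suppose $\Psi$ is bounded and Assumption 2.1 holds with $W=1$. For every observation kernel $h$,*
$$\sup_t\mathcal E_t\le C\big(r_N+\sup_t\|b_t\|_{L^2}^{1/2}\big).$$
2. *Suppose Assumption 2.1 holds with $W\le(1+|y|+|u|)^q$, and that for all $\phi\in\mathcal F$ and $p\ge1$,*
$$|\Psi(\nabla\phi(y,u))|\le\rho|u|+B(1+|y|),\qquad \mathbb E[|Y_t|^p\mid U_t]^{1/p}\le B(|U_t|+\sqrt p).$$
*Suppose also that either $\Psi$ is bounded, or $\Psi$ is linear, $\pi^0$ is Gaussian and every $h(y\mid\cdot)$ is log-concave. Then*
$$\sup_t\mathcal E_t\le C(\log N)^C\big(r_N+\sup_t(\mathbb Eb_t)^{1/2}\big).$$
3. *Suppose $n=1$, $\Psi$ is bounded, $\mathcal Y=[0,1]^d$, and $\log h$ has bounded continuous derivatives in $(y,u)$ of orders $0,\dots,s$, where $s>(d+1)/2$. Then, for a suitable weighted $C^s$ ball $\mathcal F$,*
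$$\sup_t\mathcal E_t\le C(\log N)^C\,N^{-s/(2s+d+1)}.$$

In [1, Prop. 3.10], log-concavity is propagated only for quadratic potentials. Part 2 has no such restriction, because only the exact filter has to remain log-concave.

### 3.4. Optimality of the rate

**Proposition 3.5.** *Let $\gamma\in(0,2)$. There are a class $\mathcal F$ with $C_{\mathcal F}$ independent of $N$, and a family of models covered by Corollary 3.4(1) with $b_t=0$, with the following property. Every estimator $\widetilde\pi$ built from $Y_1$ and $N$ independent simulations of $(Y_1,U_1)$ satisfies*
$$\mathbb E\,D(\widetilde\pi,\pi^1)\ge cN^{-1/(2+\gamma)}$$
*for some model in the family, where $c>0$ does not depend on $N$.*

## 4. Conclusion

The interacting OTF attains the optimal one-step rate uniformly in time, and the Poincaré inequality behind that rate can be checked on the exact filter.

Several limitations remain. Assumption 3.1 excludes deterministic dynamics and does not follow from the hypotheses of [1], so we have not settled the small-gain conjecture for every model allowed there. We use the bounded-Lipschitz distance, and our constants may depend badly on the dimension. As in [1], the bias is measured at the algorithm's own forecast, and the error of neural network training is not analyzed.

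## Appendix A. Proofs for Section 2

### A.1. Preliminary estimates

Let $f=\phi-\phi'$ with $\phi,\phi'\in\mathcal F$, and let $\delta=\|f\|_W$. The gradient of $f$ is $2\beta$-Lipschitz, so Taylor's formula gives $s|\nabla f|\le(1+c_W)\delta W+\beta s^2$ for $0<s\le1$. Taking $s=\sqrt{\delta/R}$ yields
$$|\nabla\phi-\nabla\phi'|\le C_0\|\phi-\phi'\|_W^{1/2}\,W,\qquad C_0=(1+c_W)\sqrt R+\beta.\tag{A.1}$$

Consider the law of $(y,z,u)$ when $(y,z)\sim\eta$ and $u=T^\dagger(y,z)$. Draw the $z_i$ independently from its conditionals given $(y_i,u_i)$. Then $u_i=T^\dagger(y_i,z_i)$ almost surely, and the pairs $(y_i,z_i)$ are independent with average law $\eta$. Set
$$P_N=\frac1N\sum_i\delta_{(y_i,z_i)},\qquad P_N'=\frac1N\sum_i\delta_{(y_i,v_i)}.$$

**Lemma A.1.** *Suppose $|g_\phi|\le1$ and $\|g_\phi-g_{\phi'}\|_\infty\le\|\phi-\phi'\|_W$. For $Q_N\in\{P_N,P_N'\}$ and $0<\lambda\le1$,*
$$\mathbb E\sup_{\phi\in\mathcal F}\big\{|(Q_N-\eta)g_\phi|-\lambda\eta(g_\phi^2)\big\}\le Cr_N^2/\lambda.$$
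*Moreover, $\mathbb EQ_N\le\eta+\nu/N$.*

*Proof.* Let $Q=\mathbb EQ_N$. We first show that, for bounded $g$,
$$\mathbb E\exp(NQ_Ng)\le Q(e^{2g})^{N/2}.\tag{A.2}$$
For independent points, $Q=\eta$, and (A.2) follows from the AM–GM and Cauchy–Schwarz inequalities. For shuffled points we use two known results.

- Finner's inequality [13]: if the $F_i\ge0$ are functions of independent variables, and each variable enters at most two of them, then $\mathbb E\prod_iF_i\le\prod_i(\mathbb EF_i^2)^{1/2}$.
- The permanent inequality [6]: for a nonnegative matrix $A$ and a uniform permutation $\sigma$, one has $\mathbb E\prod_iA_{i\sigma(i)}\le\prod_i(N^{-1}\sum_jA_{ij}^2)^{1/2}$.

Apply the first, given $\sigma$, to $F_i=e^{g(y_i,u_{\sigma(i)})}$. Apply the second to $A_{ij}=(\mathbb Ee^{2g(y_i,u_j)})^{1/2}$. Since $Q=N^{-2}\sum_{i,j}\operatorname{Law}(y_i,u_j)$, AM–GM then gives (A.2).

This $Q$ differs from $\eta=N^{-2}\sum_{i,j}\operatorname{Law}(y_i)\otimes\operatorname{Law}(u_j)$ only in the diagonal terms. Hence $Q\le\eta+\nu/N$ and $\mathrm{TV}(Q,\eta)\le1/N\le r_N^2$. It therefore suffices to prove the lemma with $Q$ in place of $\eta$.

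By (A.2), Hoeffding's lemma, and $e^x\le1+x+x^2$ for $|x|\le1$,
$$\log\mathbb Ee^{sN(Q_N-Q)g}\le\begin{cases}Ns^2\|g\|_\infty^2,&s\in\mathbb R,\\ 2Ns^2Q(g^2),&|s|\le1/4,\ |g|\le1.\end{cases}\tag{A.3}$$
Let $\delta_j=2^{-j}r_N$ for $0\le j\le J$, where $J$ is the last index with $\delta_J\ge r_N^2$. Let $\phi_j$ be a point nearest to $\phi$ in the $\delta_j$-net.

The coarsest net has log-cardinality at most $C_{\mathcal F}r_N^{-\gamma}=Nr_N^2$. The second line of (A.3), with $s=\pm\lambda/4$, gives
$$\mathbb E\max_{\phi_0}\big\{|(Q_N-Q)g_{\phi_0}|-\tfrac\lambda2Q(g_{\phi_0}^2)\big\}\le8r_N^2/\lambda.$$
Also $\frac12Q(g_{\phi_0}^2)\le Q(g_\phi^2)+r_N^2$.

There are at most $\exp(2C_{\mathcal F}\delta_j^{-\gamma})$ increments $g_{\phi_j}-g_{\phi_{j-1}}$, each bounded by $3\delta_j$. The first line of (A.3) and $\gamma<2$ give
$$\mathbb E\sup_\phi|(Q_N-Q)(g_\phi-g_{\phi_0})|\le2\delta_J+C\sqrt{C_{\mathcal F}/N}\sum_{j\ge1}\delta_j^{1-\gamma/2}\le Cr_N^2 .$$
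Adding these bounds proves the lemma. ∎

### A.2. Proof of Theorem 2.2

We may assume $b,\tau<\infty$. Fix $\psi\in\mathcal F$ with $\eta(G_\psi)<\infty$. Put $f=\widehat\phi-\psi$ and $X=\eta(|\nabla f|^2)$. By (A.1), $X$ is bounded.

*Step 1: the basic inequality.* Smoothness and the definition of the conjugate give, for every $w$,
$$G_\phi\ge\langle w,T^\dagger-\nabla\phi\rangle-\tfrac\beta2|w|^2 .$$
Thus $G_\phi\ge|\nabla\phi-T^\dagger|^2/(2\beta)$, which is the pointwise form of the stability bound in [14]. In particular, $|\nabla f|^2\le4\beta(G_{\widehat\phi}+G_\psi)$. Now
$$\widehat{\mathcal S}(\phi)=P_NG_\phi+(P_N'-P_N)\phi+\frac1N\sum_i\langle z_i,u_i\rangle,$$
so $\widehat{\mathcal S}(\widehat\phi)\le\widehat{\mathcal S}(\psi)+1/N$ implies
$$P_N|\nabla f|^2\le8\beta P_NG_\psi+4\beta(P_N-P_N')f+4\beta/N.\tag{A.4}$$

*Step 2: passage to the population norm.* Let $I=\{W\le\Lambda\}$ and $M=\Lambda\max\{2\beta,2R,1+c_W,C_0\sqrt R\}$. On $I$ we have $|\nabla f|\le M$. Define
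$$q_f(y,u)=\mathbf 1_I(y,u)\sup_{|w|\le1}\{f(y,u+w)-f(y,u)-M|w|^2\}.$$
The Taylor remainder of $f$ is at most $M|w|^2/2$. Choosing $w=\nabla f/(3M)$ for the lower bound, we get
$$\mathbf 1_I\frac{|\nabla f|^2}{6M}\le q_f\le\mathbf 1_I\frac{|\nabla f|^2}{2M}\le\frac M2 .$$
The functions $q_{\phi-\psi}/M$ satisfy the hypotheses of Lemma A.1 and take values in $[0,1/2]$. With $\lambda=1$, the lemma gives $\eta(q_f)\le2P_Nq_f+2MZ_1$, where $\mathbb EZ_1\le Cr_N^2$. Using (A.1) outside $I$,
$$X\le6P_N|\nabla f|^2+12M^2Z_1+C\tau.\tag{A.5}$$

*Step 3: the variance.* Let $\bar\eta=\nu_{\mathcal Y}\otimes\bar\mu$ and $H_0=H(\mu,\bar\mu)=H(\eta,\bar\eta)$. Set
$$g(y,u)=M^{-1}\big[(f\mathbf 1_I)(y,u)-\bar\mu\big((f\mathbf 1_I)(y,\cdot)\big)\big].$$
As $\widehat\phi$ ranges over $\mathcal F$, these functions satisfy the hypotheses of Lemma A.1. The Poincaré inequality gives
$$M^2\bar\eta(g^2)\le2C_{\rm PI}\,\bar\eta(|\nabla f|^2)+2R^2\tau .$$
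By (1.2) and (A.1),
$$\eta(g^2)\le2\bar\eta(g^2)+2H_0^2,\qquad \bar\eta(|\nabla f|^2)\le2X+2M^2H_0^2+C\tau .$$
Hence $M^2\eta(g^2)\le8C_{\rm PI}X+C(M^2H_0^2+\tau)$.

*Step 4: conclusion.* The measures $P_N$ and $P_N'$ have the same $y$-marginal, so $(P_N-P_N')(f\mathbf 1_I)=M(P_N-P_N')g$. Outside $I$ we use $|f|\le RW$. Lemma A.1, Step 3 and $M\ge1$ give
$$\mathbb E(P_N-P_N')f\le16\lambda C_{\rm PI}\,\mathbb EX+C\big(\lambda M^2H_0^2+Mr_N^2/\lambda+\tau\big).$$
Choose
$$\lambda=\min\Big\{1,\frac1{768\beta C_{\rm PI}}\Big\}\frac{r_N}{r_N+H_0}.$$
After substitution into (A.4) and (A.5), the coefficient of $\mathbb EX$ on the right is at most $1/2$. Therefore
$$\mathbb EX\le96\beta\,\eta(G_\psi)+C\big[\Lambda^2r_N(r_N+H_0)+\tau\big].$$
Finally, $\|\nabla\widehat\phi-T^\dagger\|_{L^2_\eta}^2\le2X+4\beta\,\eta(G_\psi)$. Take the infimum over $\psi$. ∎

## Appendix B. Proofs for Section 3

Let $\xi_t$ be the independent random seed used at step $t$, and let $\mathcal G_t=\sigma(Y_s,\xi_s:s<t)$. Both $\mu_t$ and $\widehat\mu_t$ are functions of this history. Put $\Phi_y=\mathcal A\mathcal B_y$ and $\Phi_{s,t}=\Phi_{Y_{t-1}}\circ\dots\circ\Phi_{Y_s}$.

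Given $\mathcal G_s$, let $\mathbb P_s^\mu$ be the law of the future of the model and the algorithm when $U_s\sim\mu$. The true conditional law is $\mathbb P_s^{\mu_s}$. Since $H(\mathbb P_s^\mu,\mathbb P_s^{\mu'})=H(\mu,\mu')$, inequality (1.2) gives
$$\mathbb E_s^\mu G\le2\,\mathbb E_s^{\mu'}G+4H^2(\mu,\mu')\qquad\text{for }0\le G\le2.\tag{B.1}$$
The local error is the $\mathcal G_t$-measurable variable $\varepsilon_t$ defined by
$$\varepsilon_t^2=\mathbb E_t^{\widehat\mu_t}H^2(\widehat\mu_{t+1},\Phi_{Y_t}\widehat\mu_t).$$

### B.1. The error of one step

The first lemma is uniform over $\mathcal F$, so it applies to a map trained on the particles it moves.

**Lemma B.1.** *Let $u_1,\dots,u_N$ be independent, with average law $\mu$ and empirical measure $\mu^N$. Suppose $0\le s_\phi\le1$ and $\|s_\phi-s_{\phi'}\|_\infty\le\|\phi-\phi'\|_W^{1/2}$. Then*
$$\mathbb E\sup_{\phi\in\mathcal F}\big|\mu^N(s_\phi^2)^{1/2}-\mu(s_\phi^2)^{1/2}\big|^2\le Cr_N^2 .$$

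*Proof.* Let $(u_i')$ be an independent copy of the sample, and write $\|s\|$ and $\|s\|'$ for the two empirical $L^2$ norms. Since $\mu(s^2)=\mathbb E\|s\|'^2$, the triangle inequality in $L^2$ reduces the claim to a bound on $\mathbb E\sup_\phi\big|\|s_\phi\|-\|s_\phi\|'\big|^2$.

Let $\epsilon_j=2^{-j}$, and let $J$ be the last index with $\epsilon_J\ge r_N$. For $s=s_\phi$, choose $\phi_j$ nearest to $\phi$ in the $\epsilon_j^2$-net and put $s_j=(s_{\phi_j}-\epsilon_j)_+$. Then $s_0=0$ and $0\le s_j\le s\le s_j+2\epsilon_j$. With $l_j=s_j^2-s_{j-1}^2$, it follows that
$$|l_j|\le8\epsilon_js,\qquad 0\le s^2-s_J^2\le4\epsilon_Js .$$

For fixed $l$, the differences $d_i=l(u_i)-l(u_i')$ are independent and symmetric. Hence $\sum d_i/(\sum d_i^2)^{1/2}$ is $1$-sub-Gaussian, with the convention $0/0=0$. Let $\Theta_j$ be the maximum of its absolute value over all possible $l_j$. Then $\mathbb E\Theta_j^2\le CC_{\mathcal F}\epsilon_j^{-2\gamma}$. Summing over $j$,
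$$\big|\|s\|^2-\|s\|'^2\big|\le(\|s\|+\|s\|')\Big(4\epsilon_J+\frac8{\sqrt N}\sum_{j=1}^J\epsilon_j\Theta_j\Big).$$
Divide by $\|s\|+\|s\|'$. The last factor does not depend on $\phi$, and its $L^2$ norm is at most
$$8r_N+Cr_N^{1+\gamma/2}\sum_{j\le J}\epsilon_j^{1-\gamma}\le Cr_N,$$
because $\epsilon_j^{1-\gamma}\le r_N^{-\gamma/2}\epsilon_j^{1-\gamma/2}$. ∎

Set $\zeta_t=\Delta_t$ for the idealized OTF, and $\zeta_t^2=\Delta_t^2+\Lambda^4r_N^2+\tau_t$ for the particle OTF.

**Lemma B.2.** *We have $\varepsilon_t\le C\zeta_t$ and $\mathcal E_t\le C\,\mathbb E[\zeta_t+\mathrm{TV}(\widehat\mu_t,\mu_t)]$.*

*Proof.* Condition on $\mathcal G_t$ and fix $y$. Write $T=\widehat T_t(y,\cdot)$ and $p=\mathcal A(T\#\widehat\mu_t)$. Joint convexity of $H^2$ and Assumption 3.1(3) give, for $\widehat\nu_{t,\mathcal Y}$-almost every $y$,
$$H^2(p,\Phi_y\widehat\mu_t)\le B^2\|T-T_t^\dagger(y,\cdot)\|^2_{L^2(\widehat\mu_t)}.\tag{B.2}$$
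This proves the first claim for the idealized OTF.

For the particle OTF, let $\mu^N$ be the empirical measure of the $u_i^t$, and let $p_N=\mathcal A(T\#\mu^N)$. Put $I=\{u:W(y,u)\le\Lambda\}$ and $w(y)=\widehat\mu_t(I^c)$. Note that $\int w\,d\widehat\nu_{t,\mathcal Y}\le\min(1,\tau_t)$. For $\chi\in\mathrm{BL}$, inequality (A.1) lets us apply Lemma B.1 to $\mathbf 1_I\,\chi(\nabla\phi(y,\cdot))/(C_0\Lambda)$. Thus
$$\mathbb E\big|\mu^N(\mathbf 1_I\,\chi^2\circ T)^{1/2}-\widehat\mu_t(\mathbf 1_I\,\chi^2\circ T)^{1/2}\big|^2\le C\Lambda^2r_N^2.\tag{B.3}$$

Define the truncated density $\widetilde p_N(u')=\mathbf 1_K(u')\,\mu^N(\mathbf 1_I\,a(u'\mid T))$, and define $\widetilde p$ in the same way from $\widehat\mu_t$. Use (B.3) with $\chi=\sqrt{a(u'\mid\cdot)}/L(u')$ and integrate over $K$. This gives
$$\mathbb EH^2(\widetilde p_N,\widetilde p)\le C\Lambda^4r_N^2.$$
The mass of $p-\widetilde p$ is at most $w(y)+p(K^c)$. By Assumption 3.1(3), the function $\sqrt{a(K^c\mid\cdot)}/B$ belongs to $\mathrm{BL}$. So (B.3) bounds the expected mass of $p_N-\widetilde p_N$ by $w(y)+2\mathbb Ep(K^c)+C\Lambda^2r_N^2$.

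The quantity $H^2(p_N,p)$ is at most $H^2(\widetilde p_N,\widetilde p)$ plus these two masses. Moreover, by (1.2),
$$p(K^c)\le2\Phi_y\widehat\mu_t(K^c)+2H^2(p,\Phi_y\widehat\mu_t).$$
Integrate in $y$, using (B.2) and $\int\Phi_y\widehat\mu_t\,d\widehat\nu_{t,\mathcal Y}=\mathcal A\widehat\mu_t$. This yields $\varepsilon_t\le C\zeta_t$.

For the second claim, note that $D(T\#\widehat\mu_t,\mathcal B_y\widehat\mu_t)\le\|T-T_t^\dagger(y,\cdot)\|_{L^2(\widehat\mu_t)}$. Applying (B.3) to $\sqrt{(1+\chi)/2}$ also gives
$$\mathbb E|(\mu^N-\widehat\mu_t)(\chi\circ T)|\le C\Lambda r_N+4w(y).$$
So each error in $\mathcal E_t$, measured against $\mathcal B_{Y_t}\widehat\mu_t$, has mean at most $C\zeta_t$ under $\mathbb P_t^{\widehat\mu_t}$. These errors lie in $[0,1]$, so passing to $\mathbb P_t^{\mu_t}$ adds at most $\mathrm{TV}(\widehat\mu_t,\mu_t)$. By (1.3), replacing $\mathcal B_{Y_t}\widehat\mu_t$ with $\pi^t$ adds at most twice that amount. ∎

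### B.2. Two auxiliary estimates

**Lemma B.3.** *For $s\le t$ and $x>0$,*
$$\mathbb E_s^{\widehat\mu_s}\Big[H^2(\widehat\mu_t,\Phi_{s,t}\widehat\mu_s)\,\mathbf 1\{\varepsilon_j\le x\text{ for }s\le j<t\}\Big]\le4(t-s)^2x^2 .$$

*Proof.* Modify the algorithm so that it uses the exact recursion from the first $j\ge s$ with $\varepsilon_j>x$. Nothing changes on the indicated event, and now $\varepsilon_j\le x$ for every history.

Let $P_j$ be the joint law of the history before time $j$ and of $U_j$ under $\mathbb P_s^{\widehat\mu_s}$. Let $\widehat P_j$ be the law obtained by drawing $Y_i\sim\widehat\nu_{i,\mathcal Y}$ for $s\le i<j$ and then $U_j\sim\widehat\mu_j$. Thus $P_s=\widehat P_s$.

One step of the model is a Markov kernel that sends $P_j$ to $P_{j+1}$. It sends $\widehat P_j$ to a law with the same history marginal as $\widehat P_{j+1}$ and with conditional state law $\Phi_{Y_j}\widehat\mu_j$. Markov kernels contract $H$, so
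$$H(P_{j+1},\widehat P_{j+1})\le H(P_j,\widehat P_j)+x.$$
Sum over $j$ and apply (1.3). ∎

**Lemma B.4.** *There is $\theta\in(0,1)$ such that, for $k=t-s\ge0$ and probability measures $\mu,\mu'\ll m$,*
$$\mathbb E_s^\mu H^2(\Phi_{s,t}\delta_{U_s},\Phi_{s,t}\mu)\le C\mu(V)^{1/2}\theta^{2k},\tag{B.4}$$
$$\mathbb E_s^\mu\mathrm{TV}(\Phi_{s,t}\mu',\Phi_{s,t}\mu)\le C\mu(V)^{1/2}\theta^kH(\mu,\mu')+CH^2(\mu,\mu').\tag{B.5}$$

*Proof.* The case $k=0$ is immediate. Let $k\ge1$, shift time so that $s=0$, and write $Y=(Y_0,\dots,Y_{k-1})$ and $\Phi=\Phi_{0,k}$. Let $X,X'$ be conditionally independent copies of the signal path given $Y$. Each is marginally the signal chain started from $\mu$.

Since $m$ has no atoms, we can write $\{X_j,X_j'\}=\{p_j,q_j\}$ with $p_j<q_j$ lexicographically. Let $\omega_j=1$ if $X_j=p_j$, and $\omega_j=-1$ otherwise. Condition on $Y$ and on all the unordered pairs. The initial density and the likelihood factors do not depend on $\omega$. So the law of $\omega$ is proportional to $\prod_{j<k}w_j(\omega_j\omega_{j+1})$, where
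$$w_j(1)=a(p_{j+1}\mid p_j)\,a(q_{j+1}\mid q_j),\qquad w_j(-1)=a(q_{j+1}\mid p_j)\,a(p_{j+1}\mid q_j).$$
Hence $(\omega_0,\omega_k)$ equals $(i,i')$ with conditional probability $(1+ii'\kappa)/4$, where
$$\kappa=\prod_{j<k}\frac{w_j(1)-w_j(-1)}{w_j(1)+w_j(-1)}.$$
Replacing $X_k$ by $X_k'$ reverses $\omega_k$. If $|G(Y,u,u')|\le g(u)$, we conclude that
$$\big|\mathbb E[G(Y,X_0,X_k)-G(Y,X_0,X_k')]\big|\le\mathbb E\big[|\kappa|(g(X_0)+g(X_0'))\big]\le2\|g\|_{L^2_\mu}(\mathbb E\kappa^2)^{1/2}.\tag{B.6}$$

We next bound $\mathbb E\kappa^2$. Let $\rho'=(1+\rho)/2$. Choose $c$ so large that $(1+B/c)\rho'^{1/8}<1$, and set $F=V+c$ and $r=2(B+c)/(1-\rho)$. Then $aF\le(1+B/c)F$ everywhere, and $aF\le\rho'F$ on $\{V>r\}$. Let $J$ count the times $j\le k$ with $V(X_j)>r$. Iterating gives $\mathbb E\rho'^{-J}\le\mu(F)(1+B/c)^{k+1}$, so
$$\mathbb P(J>k/8)\le\mu(F)(1+B/c)^{k+1}\rho'^{k/8}.$$
If both copies have at most $k/8$ such times, then at least $k/2$ factors of $\kappa$ involve only points of $\{V\le r\}$. By Assumption 3.1(2), these factors are bounded in modulus by a constant less than $1$. Thus $\mathbb E\kappa^2\le C\mu(V)\theta^{4k}$ for some $\theta<1$.

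For (B.4), let $G(Y,u,\cdot)$ be the indicator of the set where the density of $\Phi\delta_u$ exceeds that of $\Phi\mu$. The left side of (B.6) is then $\mathbb E\,\mathrm{TV}(\Phi\delta_{X_0},\Phi\mu)$, and $H^2\le2\,\mathrm{TV}$.

For (B.5), write $H=H(\mu,\mu')$ and $f=\min(4,d\mu'/d\mu)$, using the absolutely continuous part of $\mu'$. The positive measure $\mu'-f\mu$ has mass at most $4H^2$, and $\|f-1\|_{L^2_\mu}\le3H$. Let $S(Y)$ be the set where the density of $\Phi\mu'$ exceeds that of $\Phi\mu$, and put $G_0(Y,\cdot)=\mathbf 1_{S(Y)}-\Phi\mu(S(Y))$. Since $\mathbb E^\mu[G_0(Y,U_k)\mid Y]=0$,
$$\mathbb E^{\mu'}\mathrm{TV}(\Phi\mu',\Phi\mu)=\mathbb E^{\mu'}G_0(Y,U_k)\le\mathbb E^\mu[(f(U_0)-1)\,G_0(Y,U_k)]+4H^2 .$$
Apply (B.6) to $G(Y,u,u')=(f(u)-1)G_0(Y,u')$. The term involving $X_k'$ has mean zero. Finally, return to $\mathbb P^\mu$ by (B.1). ∎

### B.3. Propagation of local errors

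**Proposition B.5.** *Let $H_t=H(\widehat\mu_t,\mu_t)$ and $\bar\varepsilon=\sup_t\|\varepsilon_t\|_{L^2}$. There is $\theta\in(0,1)$ such that, for all integers $t,k\ge1$ and all $x>0$,*
$$\mathbb EH_t\le C(k\bar\varepsilon+\mathcal R),\qquad \mathbb E\,\mathrm{TV}(\widehat\mu_t,\mu_t)\le C(\bar\varepsilon+\mathcal R),$$
*where $\mathcal R=k^4\big(x^2+\sup_s\mathbb P(\varepsilon_s>x)+\theta^k\big)$.*

*Proof.* *Step 1: joint returns.* Let $\mathcal H_t=\mathcal G_t\vee\sigma(U_1,\dots,U_t)$. For both algorithms, Assumption 3.2 gives
$$\mathbb E[\widehat\mu_{t+1}(V)\mid\mathcal H_t]\le\rho\,\widehat\mu_t(V)+BV(U_t).$$
Put $c=2B/(1-\rho)$, $\rho'=(1+\rho)/2$ and $Z_t=\widehat\mu_t(V)+cV(U_t)$. Then $\mathbb E[Z_{t+1}\mid\mathcal H_t]\le\rho'Z_t+cB$, so $\sup_t\mathbb EZ_t\le C$.

Above the level $r=2cB/(1-\rho')$, the conditional mean contracts by the factor $(1+\rho')/2$. After enlarging the $\theta$ of Lemma B.4, we get
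$$\mathbb P(Z_s>r,\dots,Z_{s+k}>r)\le C\theta^k.\tag{B.7}$$

Each $\widehat\mu_s$ has the form $\mathcal A\varpi$ for a probability measure $\varpi$. If $\widehat\mu_s(V)\le r$, then $\varpi(aV\le2r)\ge1/2$. Assumption 3.1(2) then bounds the density of $\widehat\mu_s$ from below on $\{V\le r\}$, while the density of $\mu_s$ is at most $B$. Hence
$$\mathbf 1_{\{Z_s\le r\}}\,\mathbb P_s^{\mu_s}\le C\,\mathbb P_s^{\widehat\mu_s}.\tag{B.8}$$

*Step 2: a crude bound.* Let $t>2k$, and let $\Omega_x$ be the event that $\varepsilon_j\le x$ for $t-2k\le j<t$. For $t-2k\le s\le t-k$,
$$H_t\le H(\widehat\mu_t,\Phi_{s,t}\widehat\mu_s)+H(\Phi_{s,t}\widehat\mu_s,\Phi_{s,t}\delta_{U_s})+H(\Phi_{s,t}\delta_{U_s},\Phi_{s,t}\mu_s).$$
On $\{Z_s\le r\}$, apply (B.8) to the first two terms, followed by Lemma B.3 and (B.4) respectively. Apply (B.4) directly to the third. This gives
$$\mathbb E\big[H_t^2\,\mathbf 1_{\Omega_x}\mathbf 1_{\{Z_s\le r\}}\big]\le C(k^2x^2+\theta^k).$$
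Sum over $s$, and use (B.7) and a union bound for $\Omega_x^c$. We obtain
$$\mathbb EH_t^2\le C\mathcal R/k.\tag{B.9}$$
For $t\le2k$, the same bound follows from Lemma B.3 with $s=1$, because $\widehat\mu_1=\mu_1$. We also have $\mathbb E\varepsilon_t^2\le x^2+2\mathbb P(\varepsilon_t>x)\le2\mathcal R/k$.

*Step 3: the refined bounds.* Let $\mathsf d$ denote either $H$ or $\mathrm{TV}$, and let $s_0=\max(1,t-k)$. Then
$$\mathsf d(\widehat\mu_t,\mu_t)\le H(\Phi_{s_0,t}\widehat\mu_{s_0},\Phi_{s_0,t}\mu_{s_0})+\sum_{s=s_0}^{t-1}\Xi_s,\qquad \Xi_s=\mathsf d(\Phi_{s+1,t}\widehat\mu_{s+1},\Phi_{s,t}\widehat\mu_s).$$
The first term vanishes if $s_0=1$. Otherwise, insert $\Phi_{s_0,t}\delta_{U_{s_0}}$ and use (B.1) and (B.4). Its mean is at most $C\theta^k+4\mathbb EH_{s_0}^2$.

By (B.1),
$$\mathbb E[\Xi_s\mid\mathcal G_s]\le2\,\mathbb E_s^{\widehat\mu_s}\Xi_s+4H_s^2 .$$
Under $\mathbb P_s^{\widehat\mu_s}$, the future given $\mathcal G_{s+1}$ has law $\mathbb P_{s+1}^\mu$ with $\mu=\Phi_{Y_s}\widehat\mu_s$. Moreover,
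$$\mathbb E_s^{\widehat\mu_s}H^2(\widehat\mu_{s+1},\mu)=\varepsilon_s^2,\qquad \mathbb E_s^{\widehat\mu_s}\mu(V)=\widehat\mu_s(aV)\le Z_s+B .$$
For $\mathsf d=H$, inequality (1.3) gives $\mathbb E_s^{\widehat\mu_s}\Xi_s\le2\varepsilon_s$. For $\mathsf d=\mathrm{TV}$, inequality (B.5) and Cauchy–Schwarz give
$$\mathbb E_s^{\widehat\mu_s}\Xi_s\le C\theta^{t-s-1}\,\widehat\mu_s(aV)^{1/2}\varepsilon_s+C\varepsilon_s^2 .$$
Take expectations and sum over the at most $k$ values of $s$. The terms linear in $\varepsilon_s$ contribute $Ck\bar\varepsilon$ for $H$ and $C\bar\varepsilon$ for $\mathrm{TV}$. By Step 2, all other terms contribute at most $C\mathcal R$. ∎

### B.4. Proof of Theorem 3.3

Since $\mathcal E_t\le2$, we may assume that each error parameter below is at most $1/2$.

*Parts 2 and 3.* Let $\epsilon>0$ be an upper bound for $\sup_t\|\zeta_t\|_{L^4}$. Take $x=\epsilon^{2/3}$ and $k=\lceil2\log\epsilon/\log\theta\rceil$. Lemma B.2 and Markov's inequality give $\mathbb P(\varepsilon_t>x)\le C\epsilon^{4/3}$. Thus
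$$\mathcal R\le C\epsilon^{4/3}\log^4(1/\epsilon)\le C\epsilon .$$
Proposition B.5 and Lemma B.2 yield $\sup_t\mathcal E_t\le C\epsilon$. This proves part 3.

For part 2, apply Theorem 2.2 conditionally on $\mathcal G_t$, with $\bar\mu=\widehat\mu_t$. The theorem applies because, in both algorithms, the training pairs are conditionally independent with average law $\widehat\nu_t$. It shows that we may take $\epsilon=C\mathsf e_2$.

*Part 1.* Write $\mathsf e=\mathsf e_1$. The exact forecast $\mu_t$ is $\mathcal G_t$-measurable, so Theorem 2.2 applies with $\bar\mu=\mu_t$. Since $\Lambda^2r_N\le\mathsf e$,
$$\varepsilon_t^2\le C\zeta_t^2\le C(b_t+\tau_t+\mathsf e^2+\mathsf eH_t).\tag{B.10}$$
Recall that $H_t\le\sqrt2$. If $x^2$ is a large enough multiple of $\mathsf e$, then $\varepsilon_t>x$ forces $b_t+\tau_t>\mathsf e$. By Markov's inequality, this event has probability at most $\mathsf e$. With $k=\lceil\log\mathsf e/\log\theta\rceil$, we get $\mathcal R\le Ck^4\mathsf e$.

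Let $\bar H=\sup_t\mathbb EH_t$. By (B.10), $\mathbb E\zeta_t^2\le C\mathsf e(\mathsf e+\bar H)$. Proposition B.5 and Young's inequality give
$$\bar H\le Ck\sqrt{\mathsf e(\mathsf e+\bar H)}+Ck^4\mathsf e\le\tfrac12\bar H+Ck^4\mathsf e .$$
Hence $\bar H\le Ck^4\mathsf e$. Since $\mathrm{TV}\le H$, Lemma B.2 gives $\sup_t\mathcal E_t\le Ck^4\mathsf e$. ∎

### B.5. Proof of Corollary 3.4

Take $V=1+|u|$ and let $m$ be Lebesgue measure. Then
$$1+|\Psi|\le aV\le1+|\Psi|+\sigma_0\sqrt n,\qquad H(a(\cdot\mid u),a(\cdot\mid v))\le|\Psi(u)-\Psi(v)|/\sigma_0 .$$
So Assumptions 3.1 and 3.2 hold in all three parts, after enlarging $B$. The function $L$ can be taken bounded, and also square integrable when $\Psi$ is bounded.

*Part 1.* The convolution of $\mathcal N(0,\sigma_0^2I)$ with a probability measure supported in a ball of radius $r$ satisfies $\mathrm{PI}(\sigma_0^2e^{4r^2/\sigma_0^2})$ [4]. This covers every $\mu_t$ and $\widehat\mu_t$. Take $K=\mathbb R^n$ and a sufficiently large constant $\Lambda$. Then $\tau_t=0$, and Theorem 3.3(2) applies.

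*Part 2.* For bounded $\Psi$ the Poincaré inequality was just verified. In the linear case, suppose that $e^{|u|^2/2c}\mu_t(u)$ is log-concave. The same is then true of $\pi^t$. The quadratic form
$$\frac{|u|^2}c+\frac{|u'-\Psi u|^2}{\sigma_0^2}-\frac{|u'|^2}{\rho^2c+\sigma_0^2}$$
is nonnegative by Cauchy–Schwarz, hence convex. Marginals of log-concave functions are log-concave, so $\mu_{t+1}$ has the same property with $\rho^2c+\sigma_0^2$ in place of $c$. These constants stay bounded, and the property implies $\mathrm{PI}(c)$ by the Brascamp–Lieb inequality [5].

It remains to bound $\tau_t$. Minkowski's inequality gives $\|U_t\|_{L^p}+\|Y_t\|_{L^p}\le C\sqrt p$. For $m_t=(\mathbb E\widehat\mu_t(|\cdot|^p))^{1/p}$, it gives $m_{t+1}\le\rho m_t+C\sqrt p$, so $m_t\le C\sqrt p$. The expectation of each measure in the definition of $\tau_t$ therefore has sub-Gaussian tails, uniformly in $t$ and $N$.

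Let $K$ be the ball of radius $C\sqrt{\log N}$ and let $\Lambda=(C'\log N)^{\max(q,n)/2}$, with $C$ and then $C'$ large. Then $\int_KL^2\,dm\le\Lambda^2$ and $\mathbb E\tau_t\le C/N$. Apply Theorem 3.3(1), noting that $\mathsf e_1\ge N^{-1/2}$.

*Part 3.* All constants in this part are uniform over forecasts. Every forecast has a density $p(u)\propto\exp(-u^2/2\sigma_0^2+\ell(u))$, where $\ell$ is the cumulant generating function of a uniformly bounded variable. Hence all derivatives of $\ell$ of positive order are bounded. The posterior density is $q_y=pe^{g(y,\cdot)}$, where $g$ has bounded derivatives of orders $0,\dots,s$.

Let $P$ and $Q_y$ be the distribution functions of $p$ and $q_y$. For $u\ge0$,
$$\frac{1-P(u)}{p(u)}=\int_0^\infty\exp\Big(-\frac{ux}{\sigma_0^2}-\frac{x^2}{2\sigma_0^2}+O(x)\Big)\,dx\asymp\frac1{1+u},$$
and the symmetric estimate holds for $u\le0$. Put $\Theta=\log\frac P{1-P}$ and $\Theta_y=\log\frac{Q_y}{1-Q_y}$. Since $q_y\asymp p$,
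$$\Theta'(u)\asymp\Theta_y'(u)\asymp1+|u|,\qquad |\Theta_y-\Theta|\le C .$$
The Brenier map solves $\Theta_y(T^\dagger(y,u))=\Theta(u)$. It follows that $|T^\dagger-u|\le C$ and $0<\partial_uT^\dagger\le C$.

Every derivative of $Q_y$ in $(y,u)$ of order $1,\dots,s$ is bounded by $\min(Q_y,1-Q_y)$ times a polynomial in $|u|$. For pure $y$-derivatives, this follows by integrating $|\partial_y^\alpha q_y|\le Cq_y$ over either tail. For the others, it follows from the tail estimate above. So the derivatives of $\Theta_y$, and likewise of $\Theta$, grow at most polynomially. By implicit differentiation, so do those of $T^\dagger$ up to order $s$.

For suitable $\beta$ and $q$, every potential $\int_0^uT_t^\dagger(y,v)\,dv$ therefore lies in
$$\mathcal F=\{\phi:\ |\partial_u^2\phi|\le\beta,\ \ |\partial^\alpha\phi|\le\beta(1+|u|)^q\text{ for }|\alpha|\le s\}.$$
Thus $b_t=0$.

The unit ball of $C^s([0,1]^{d+1})$ has sup-norm entropy at most $C\delta^{-\gamma}$, where $\gamma=(d+1)/s$ [23, Thm. 2.7.1]. Take $W=(1+|u|)^{q+2/\gamma}$ and cover $\mathcal F$ separately on each slab $\mathcal Y\times[j,j+1)$. The entropy of $\mathcal F$ for $\|\cdot\|_W$ is then at most $C\delta^{-\gamma}\sum_{j\in\mathbb Z}(1+|j|)^{-2}$. Assumption 2.1 holds for all large $N$, and part 2 gives the claim. ∎

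### B.6. Proof of Proposition 3.5

Take $n=1$, $\Psi=0$ and $\sigma_0=1$, so that every forecast equals $\mu=\mathcal N(0,1)$. Fix a nonzero, smooth, odd, $1$-Lipschitz function $\chi$ supported in $[-1,1]$, with $|\chi|\le1/2$. Let $\mathcal Y=[0,1]\times\{\pm1\}$. For $\vartheta$ in the unit ball of the Hölder space of order $1/\gamma$ on $[0,1]$, set
$$h_\vartheta(z,s\mid u)=\tfrac12\big(1+s\vartheta(z)\chi(u)\big).$$
Then $Y_1$ is uniform on $\mathcal Y$, and the posterior is $(1+c\chi)\mu$ with $c=s\vartheta(z)$.

The monotone map $T_c$ from $\mu$ to $(1+c\chi)\mu$ is smooth in $(c,u)$ and equals the identity for $|u|\ge1$. So the potentials $\psi_c(u)=\int_0^uT_c$ have uniformly Lipschitz derivatives and satisfy $\|\psi_c-\psi_{c'}\|_\infty\le C|c-c'|$. Let $\mathcal F$ consist of the functions $\psi_{s\vartheta(z)}(u)$. By [23, Thm. 2.7.1], it satisfies Assumption 2.1 with $W=1$ and a constant $C_{\mathcal F}$. It contains every exact potential, so $b_t=0$.

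An estimator $\widetilde\pi$, evaluated at $Y_1=(z,1)$, defines $\widetilde\vartheta(z)=\widetilde\pi(\chi)/\mu(\chi^2)$. Since $\chi+\frac12\in\mathrm{BL}$,
$$\mathbb E\,D(\widetilde\pi,\pi^1)\ge\tfrac12\mu(\chi^2)\,\mathbb E\|\widetilde\vartheta-\vartheta\|_{L^1}.$$
Let $J=\lceil N^{\gamma/(2+\gamma)}\rceil$. Take $\vartheta$ to be a signed sum of $J$ disjoint smooth bumps of width $1/J$ and height $c_0J^{-1/\gamma}$, with $c_0$ small. Two choices that differ in one sign give laws for the $N$ simulations with Kullback–Leibler divergence at most
$$Cc_0^2NJ^{-1-2/\gamma}\le1/2 .$$
By Pinsker's inequality, any test for one sign errs with average probability at least $1/4$. Summing over the bumps, as in Assouad's lemma [22], gives a worst-case $L^1$ risk of at least $cJ^{-1/\gamma}\ge c'N^{-1/(2+\gamma)}$. ∎
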